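\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\fav}{fav}

\title{\textsc{Equal-Sized Bundles Beyond Additivity:}\\
A Constant Number of Flips per Agent on Average}
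\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $kn$ indivisible items among $n$ agents who must receive $k$ items each. Under additive valuations, there is always an allocation in which any envy disappears after one flip, that is, one exchange of two items. For heterogeneous non-additive valuations, a comparable guarantee, envy-freeness up to one good and one chore (EF[1,1]), was recently established when $n$ is a prime power.

We prove two existence theorems that hold for every number of agents, every bundle size and arbitrary valuations. First, there is an allocation in which the number of flips that an agent needs to remove her envy towards any given agent is at most $313$ on average over the agents. Here a flip may involve any two bundles. The bound is optimal up to the constant, and no constant bound is possible if flips are confined to the two bundles being compared. Second, exact EF[1,1], and hence EF1 for monotone valuations, can be achieved with bundles of size exactly $k$ if we may use at most $210n$ extra copies of items and leave equally many items unallocated. The proofs replace the symmetry among the $n$ bundles by the time shift of a slowly changing fractional allocation, whose period is a large prime.
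\end{abstract}

\section{Introduction}

When shifts are assigned or teams are formed, all agents usually have to receive the same number of items. Removing an item then produces an infeasible bundle, so it is natural to measure envy by exchanges instead. \citet{BBV} introduced this point of view, and \citet{MMP} studied its algorithmic aspects. An allocation is \emph{envy-free up to one flip} (EFF1) if, whenever an agent envies another, some exchange of two items between them removes the envy. For additive valuations, Round-Robin produces such an allocation.

The value of a team, however, is rarely the sum of the values of its members. \citet{MMP} observe that without additivity an envious agent may have no improving flip at all, and they end their paper by asking how the framework should be extended. The standard tool for non-additive valuations, envy cycle elimination \citep{LMMS}, does not control the sizes of the bundles.

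Recently, \citet{CRDS} made progress in two directions. On the negative side, they showed that no fixed number of flips between the envious and the envied agent suffices for all instances. On the positive side, they proved that an allocation with bundles of equal size that is \emph{envy-free up to one good and one chore} (EF[1,1]) exists if the valuations are identical, or if the number of agents is a prime power. They leave the remaining cases open.\footnote{We compare with the arXiv version of their paper. We have not examined the separate addendum to which it links.}

The restriction to prime powers comes from topology. One lets a group permute the $n$ bundles and applies a theorem of Borsuk--Ulam type, and the theorems in question fail for other values of $n$ \citep{Oz,AK}. Our aim is to find out how much fairness survives for those values, in particular when the bundles are large.

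\subsection{Contribution}

We give two guarantees for $n$ agents and $kn$ items. Neither assumes anything about $n$, $k$ or the valuations, and the bounds do not depend on $k$.

\begin{itemize}[leftmargin=*]
\item {\bf A constant number of flips on average.} We let a flip exchange two items of \emph{any} two bundles. The \emph{flip number} of an agent is the least $r$ such that her envy towards any given agent can be removed by at most $r$ flips. We show that there is a lottery over allocations under which every agent has expected flip number at most $313$ (Theorem~\ref{thm:flips}). In particular, in some allocation the flip numbers add up to at most $313n$.

\item {\bf Exact EF[1,1] with few extra copies.} We show that every agent can be given exactly $k$ distinct items so that EF[1,1] holds for all pairs of agents, using at most $210n$ extra copies of items in total (Theorem~\ref{thm:copies}). Thus the open question of \citet{CRDS}, for $kn$ items, has a positive answer up to a constant number of copies per agent.
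\end{itemize}

The first result cannot be improved in two respects (Section~\ref{sec:warm}). The flip numbers may add up to at least $n-1$ in every allocation, and if flips must take place between the two agents concerned, their sum can be forced to exceed $kn/4$.

Both theorems rest on the construction of Section~\ref{sec:schedules}. Instead of one allocation, we look for a periodic sequence of fractional allocations whose $n$ bundles are inspected in Round-Robin order. Advancing time by one step passes the role of each bundle to the next one. This is a symmetry of prime order $q$, where $q$ is the period, and we may choose $q$ regardless of the factorization of $n$. We show that a constant number of equations per time step can be solved while moving only a constant number of items per step. We use these equations to remove the low frequencies from the agents' demands. An average over time then yields an exact fractional matching of agents to bundles, and the time it refers to is on average at most two rounds away.

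We stress what we do not prove. We obtain no constant bound on the \emph{largest} flip number, and we do not settle the existence of EF[1,1] allocations without copies. Our proofs give no efficient algorithm, and we have not optimized the constants.

\subsection{Further related work}

The work closest to ours is that of \citet{CRDS}. Two of our arguments build on it. Theorem~\ref{thm:bilateral} uses their random construction, and Section~\ref{sec:copies} uses their idea of \emph{virtual valuations}, for which we give an explicit formula. The notion of EF[1,1] is due to \citet{SHS}. Balanced EF1 allocations for two agents with monotone valuations were obtained by \citet{KSV}, and fairness up to swaps was also studied by \citet{EGL}. The prime-power restriction appears as well in the non-additive discrepancy bounds of \citet{DF} and \citet{HMMS}. Violating the supply slightly in order to secure a guarantee for every agent is common in market design; see \citet{Bud} and \citet{NV}.

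Several of our tools are classical. The passage from balanced demand to a matching goes back to \citet{Gale}, and was combined with equivariant topology by \citet{JPZ} and \citet{AK}. Enforcing side conditions by equalizing auxiliary functions is the constraint method of \citet{BFZ}. The kernel of Section~\ref{sec:kernel} is Jackson's kernel from approximation theory. Finally, the idea of studying sequences of prime period $q$ as a $\Z_q$-space, and of comparing its index with $q$, comes from topological dynamics \citep{TTY,ST}.

\section{Preliminaries}\label{sec:prel}

There is a set $N=[n]$ of agents and a set $M$ of $m=kn$ items, where $n,k\ge2$. Agent $i$ has an arbitrary valuation $v_i:2^M\to\R$. It is \emph{monotone} if $v_i(S)\le v_i(T)$ whenever $S\subseteq T$. An \emph{allocation} $\A=(A_1,\dots,A_n)$ is an ordered partition of $M$ into $k$-sets, that is, sets of size $k$. Agent $i$ \emph{envies} agent $j$ if $v_i(A_i)<v_i(A_j)$. We write $\one_S$ for the indicator vector of $S$, we put $x(S)=\sum_{g\in S}x(g)$ for $x\in\R^M$, and we let $a_+=\max\{a,0\}$.

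\begin{definition}[Flip number]
A \emph{flip} exchanges two items that belong to different bundles. The \emph{flip number} $\varphi_i(\A)$ is the least $r$ such that, for every agent $j$, some sequence of at most $r$ flips turns $\A$ into an allocation in which $i$ does not envy $j$. The \emph{bilateral} flip number is defined in the same way, allowing only flips between the bundles of $i$ and $j$.
\end{definition}

As with EFF1, the flips are a thought experiment, carried out separately for each pair. In an EFF1 allocation all flip numbers are at most one. For our second result we allow bundles to overlap.

\begin{definition}[Profile, excess]
A \emph{profile} is a tuple $(S_1,\dots,S_n)$ of $k$-subsets of $M$. Its \emph{excess} is $\sum_{g\in M}(|\{i:g\in S_i\}|-1)_+$.
\end{definition}

The excess is the number of extra copies needed to implement the profile. It equals the number of items that nobody receives, and the profiles of excess zero are the allocations.

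\begin{definition}[{EF[1,1]}]
A profile is \emph{EF[1,1]} if for all agents $i,j$ there are $X\subseteq S_i$ and $X'\subseteq S_j$, each of size at most one, with $v_i(S_i\setminus X)\ge v_i(S_j\setminus X')$.
\end{definition}

For monotone valuations we may take $X=\emptyset$, which gives the usual notion of EF1.

We use two standard results. The Birkhoff--von Neumann theorem says that for every doubly stochastic matrix $(x_{ij})$ there is a random permutation $\pi$ with $\Pr[\pi(i)=j]=x_{ij}$. The second result is topological; see also \citet{Mat}.

\begin{theorem}[\citealp{Dold}]\label{thm:dold}
Let $q$ be a prime and $D\ge1$. There is no continuous $\Z_q$-equivariant map from a $(D-1)$-connected free $\Z_q$-space to a sphere of dimension $D-1$ on which $\Z_q$ acts freely.
\end{theorem}

\subsection{Warming-up: What one can hope for}\label{sec:warm}

We first record two limits on any guarantee for the sum of the flip numbers.

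\begin{example}[A linear number of flips is necessary]\label{ex:linear}
Let $M=[m]$, and let all agents have the additive valuation $v(g)=2^g$. Distinct sets have distinct values. Hence $n-1$ agents are envious in every allocation, and $\sum_i\varphi_i(\A)\ge n-1$.
\end{example}

The next statement explains why we allow flips with third parties. \citet{CRDS} prove that one agent may need more than $k/2$ bilateral flips. Their argument extends to a majority of the agents, as we verify in Appendix~\ref{app:bilateral}.

\begin{theorem}[based on \citealp{CRDS}]\label{thm:bilateral}
For every odd $k\ge3$ and all sufficiently large $n$, there is an instance with identical valuations such that, in every allocation, more than $n/2$ agents have bilateral flip number greater than $k/2$.
\end{theorem}

\section{Periodic schedules}\label{sec:schedules}

Fix a prime $q\ge m$. Bundles will be matched to agents only at the very end, so for now we index them by \emph{positions} $j\in\Z_n$. An integer used as a position is read modulo $n$.

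\begin{definition}[Schedule]
A \emph{schedule} $y$ consists of numbers $y_j(g,t)\ge0$, for $j\in\Z_n$, $g\in M$ and $t\in\Z$, such that
\[
\sum_{j\in\Z_n}y_j(g,t)=1\qquad\text{and}\qquad y_{j+q}(g,t+q)=y_j(g,t).
\]
We write $y_j(t)\in[0,1]^M$ for the fractional bundle of position $j$ at time $t$.
\end{definition}

A schedule is determined by the fractional allocations at the times $0,\dots,q-1$, and these can be chosen freely. So the space $Y$ of schedules is a product of $mq$ simplices. Define the \emph{shift} $\sigma:Y\to Y$ by
\[
(\sigma y)_j(g,t)=y_{j+1}(g,t+1).
\]
Since $\sigma^q$ is the identity, the shift gives an action of $\Z_q$ on $Y$. It helps to think of position $t$ as being inspected at time $t$. The sequence of inspected bundles $y_t(t)$ has period $q$, and $\sigma$ advances it by one step.

We say that item $g$ \emph{rests} at time $t$ if $y_j(g,t)=y_j(g,t+1)=1$ for some $j$. Otherwise it \emph{moves} at time $t$. In particular, an item that is split between positions moves. Whether $g$ moves at time $t$ depends only on $t$ modulo $q$. Let $\mu_g(y)$ be the number of times $t\in\{0,\dots,q-1\}$ at which $g$ moves, and let $\mu(y)=\sum_g\mu_g(y)$. These numbers are invariant under $\sigma$.

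\subsection{Solving equations with few moves}

Call a finite-dimensional real vector space \emph{admissible} if it carries a linear action of $\Z_q$ that fixes no nonzero vector. Invariant subspaces and direct sums of admissible spaces are admissible. The basic example is the space $W$ of $q$-periodic real sequences with mean zero, under the shift of sequences. It has dimension $q-1$.

The following lemma says that each equation costs only three moves.

\begin{lemma}\label{lem:zero}
Let $V$ be an admissible space of dimension $D\ge1$, and let $\Phi:Y\to V$ be continuous and equivariant. Then there is a schedule $y$ with $\Phi(y)=0$ and $\mu(y)\le m+3D$.
\end{lemma}

\begin{proof}
Let $e(y)=\sum_g(\mu_g(y)-1)_+$, so that $\mu(y)\le m+e(y)$. Let $b$ be the schedule that gives all items to position $0$ at the times $0,\dots,q-1$. Among these times, an item can move only at $q-1$. Hence $e(b)=0$.

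We first define a contraction $H:Y\times[0,1]\to Y$ with $H(y,0)=y$ and $H(y,1)=b$. List the pairs $(g,t)$ with $0\le t<q$ item by item, and for each item in increasing order of $t$. Divide $[0,1]$ into $mq$ consecutive intervals, one for each pair. During the interval of $(g,t)$, change the vector $(y_j(g,t))_j$ linearly into $(b_j(g,t))_j$. We claim that
\begin{equation}\label{eq:contract}
e(H(y,\lambda))\le e(y)+3\qquad\text{for all $y$ and $\lambda$.}
\end{equation}
Suppose that $\lambda$ lies in the interval of $(g,s)$. The items before $g$ behave as in $b$ and contribute nothing to $e$. The items after $g$ behave as in $y$. Item $g$ rests at the times $0,\dots,s-2$, and at the times $s+1,\dots,q-2$ it moves only if it does so in $y$. This leaves at most three times, namely $s-1$, $s$ and $q-1$, and proves \eqref{eq:contract}.

Let $E_0=\Z_q$, and let $E_r=E_{r-1}*\Z_q$ be the join, with the diagonal action. The space $E_r$ is free and $(r-1)$-connected. We construct continuous equivariant maps $f_r:E_r\to Y$ with $e\le3r$ on the image. Put $f_0(a)=\sigma^ab$. For $x\in E_{r-1}$, $a\in\Z_q$ and $\lambda\in[0,1]$, put
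\[
f_r\bigl((1-\lambda)x\oplus\lambda a\bigr)=\sigma^aH\bigl(\sigma^{-a}f_{r-1}(x),\lambda\bigr).
\]
For $\lambda=0$ this is $f_{r-1}(x)$, which does not depend on $a$. For $\lambda=1$ it is $\sigma^ab$, which does not depend on $x$. So $f_r$ is well defined and continuous on the join. It is equivariant because $f_{r-1}$ is. The bound on $e$ follows from \eqref{eq:contract} and the invariance of $e$.

Equip $V$ with an invariant Euclidean norm. As $q$ is prime and $V$ is admissible, $\Z_q$ acts freely on the unit sphere of $V$. If $\Phi\circ f_D$ had no zero, normalizing it would contradict Theorem~\ref{thm:dold}. Thus $\Phi$ vanishes at a schedule with $e(y)\le3D$.
\end{proof}

\subsection{Steady schedules}

If $D=O(q)$, then Lemma~\ref{lem:zero} gives a constant number of moves per time step on average, because $m\le q$. We now spend two more equations per step to spread these moves evenly and to keep all bundle sizes close to $k$. From here on, let $K=26$.

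\begin{definition}[Steady schedule]\label{def:steady}
A schedule $y$ is \emph{steady} if it has the following two properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For all $j$ and $t$, we have $\|y_j(t)-y_j(0)\|_1\le K(|t|/n+2)$.
\item For every $t$, there is a partition $(P_j)_{j\in\Z_n}$ of $M$ into $k$-sets with $\|\one_{P_j}-y_j(t)\|_1\le4K$ for all $j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:steady}
Let $V$ be an admissible space of dimension at most $2q$, and let $\Phi:Y\to V$ be continuous and equivariant. Then $\Phi$ vanishes at some steady schedule.
\end{lemma}

\begin{proof}
For $a,a'\in[0,1]$, let $\delta(a,a')=a(1-a')+a'(1-a)$. Then
\begin{equation}\label{eq:delta}
\delta(a,a')\ge|a-a'|\qquad\text{and}\qquad\delta(a,a')\ge\min\{a,1-a\}.
\end{equation}
Put $\kappa_j(t)=\sum_g\delta\bigl(y_j(g,t),y_j(g,t+1)\bigr)$. An item contributes nothing to $\sum_j\kappa_j(t)$ if it rests at time $t$, and at most $2$ otherwise. Consider the sequences
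\[
\beta(t)=\sum_{s=0}^{n-1}\kappa_t(t+s)\qquad\text{and}\qquad\gamma(t)=\|y_t(t)\|_1 .
\]
Both have period $q$ and depend continuously on $y$, and replacing $y$ by $\sigma y$ shifts them by one step. Subtracting their means gives two equivariant maps $Y\to W$. Apply Lemma~\ref{lem:zero} to these maps together with $\Phi$, with target $V\oplus W\oplus W$. We obtain a schedule $y$ such that $\Phi(y)=0$, the sequences $\beta$ and $\gamma$ are constant, and $\mu(y)\le m+12q\le13q$.

For each $s$, the sequence $t\mapsto\kappa_t(t+s)$ has period $q$. Therefore
\[
\sum_{t=0}^{q-1}\beta(t)=\sum_{t=0}^{q-1}\sum_{s=0}^{n-1}\kappa_{t-s}(t)=\sum_{t=0}^{q-1}\sum_{j\in\Z_n}\kappa_j(t)\le2\mu(y)\le Kq,
\]
and so $\beta(t)\le K$ for all $t$. Call $\{t,\dots,t+n-1\}$ a \emph{round} of position $j$ if $t\equiv j\pmod n$. We have shown that $\kappa_j$ sums to at most $K$ over each round of $j$. The steps between the times $0$ and $t$ meet at most $|t|/n+2$ such rounds. Property (a) now follows from the first inequality in \eqref{eq:delta}.

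For (b), fix $t$, and write $\gamma$ for the common value of the $\gamma(s)$. Position $j$ has size $\gamma$ at the start of each of its rounds, so $\|y_j(t)\|_1$ is within $K$ of $\gamma$. The average of these sizes over $j$ is $k$. Hence each of them is within $2K$ of $k$. The sets $C_j=\{g:y_j(g,t)>1/2\}$ are disjoint, and the second inequality in \eqref{eq:delta} gives
\[
\|\one_{C_j}-y_j(t)\|_1\le\kappa_j(t)\le K .
\]
Thus $|C_j|$ is within $3K$ of $k$. Trim the sets with more than $k$ items down to size $k$, and fill up the others with the unused items. This changes each set by at most $3K$ items and yields the required partition.
\end{proof}

\subsection{An averaging kernel}\label{sec:kernel}

To balance the demand for $n$ positions at every time, we would need about $nq$ equations, whereas Lemma~\ref{lem:steady} offers only $2q$. We will therefore balance a weighted average over time. The weights have to suppress all but a $1/n$ fraction of the frequencies, and yet be concentrated on $O(n)$ time steps.

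For a summable function $w$ on $\Z$, write $\widehat w(\xi)=\sum_tw(t)e^{2\pi\ii\xi t}$. For a bounded sequence $z$, write $(w*z)(t)=\sum_sw(s)z(t+s)$. Let $\|\xi\|$ denote the distance from $\xi$ to the nearest integer.

\begin{lemma}\label{lem:kernel}
There is a probability distribution $w$ on $\Z$ such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\widehat w(\xi)=0$ whenever $\|\xi\|\ge1/(2n)$;
\item $\sum_{t\equiv j\ (\mathrm{mod}\ n)}w(t)=1/n$ for every $j$;
\item $\sum_tt^2w(t)\le4n^2$, and hence $\sum_t|t|\,w(t)\le2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sinc x=\sin(\pi x)/(\pi x)$, with $\sinc 0=1$, and put
\[
w(t)=\frac3{8n}\sinc^4\Bigl(\frac t{4n}\Bigr).
\]
For $r\in\{2,4\}$, the Fourier transform $h_r$ of $\sinc^r$ is the $r$-fold convolution of the indicator of $[-1/2,1/2]$. It vanishes outside $(-r/2,r/2)$, and we have $h_2(0)=1$ and $h_4(0)=2/3$. By Poisson summation,
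\[
\sum_{t\in\Z}\sinc^r\Bigl(\frac t{4n}\Bigr)e^{2\pi\ii\xi t}=4n\sum_{\ell\in\Z}h_r\bigl(4n(\ell-\xi)\bigr).
\]
For $r=4$, this gives $\widehat w(0)=1$ and (i). The sum in (ii) equals $\frac1n\sum_{a=0}^{n-1}\widehat w(a/n)e^{-2\pi\ii aj/n}$, which is $1/n$ by (i). Finally, $t^2\sinc^2(t/(4n))\le(4n/\pi)^2$, so the case $r=2$ gives
\[
\sum_tt^2w(t)\le\frac3{8n}\cdot\frac{16n^2}{\pi^2}\cdot4n=\frac{24n^2}{\pi^2}\le4n^2.\qedhere
\]
\end{proof}

\section{A constant number of flips on average}\label{sec:flips}

We can now prove our first main result. The lottery in it uses a single partition of the items, and only the assignment of the parts is random.

\begin{theorem}\label{thm:flips}
For all $n,k\ge2$ and arbitrary valuations, there is a random allocation $\A$ such that $\E[\varphi_i(\A)^2]\le313^2$, and hence $\E[\varphi_i(\A)]\le313$, for every agent $i$.
\end{theorem}

\begin{proof}
The proof has three steps.

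\medskip\noindent{\bf Step 1: Demands.}
Let $\mathcal P$ be the set of partitions $P=(P_j)_{j\in\Z_n}$ of $M$ into $k$-sets, and let $\fav_i(P)$ be the set of positions $j$ that maximize $v_i(P_j)$. For a schedule $y$ and a time $t$, put
\[
\Delta_t(P)=\max_j\|\one_{P_j}-y_j(t)\|_1 .
\]
Draw $P\in\mathcal P$ with probability proportional to $\bigl(1+\min_{P'}\Delta_t(P')-\Delta_t(P)\bigr)_+$, and then draw a uniformly random element of $\fav_i(P)$. Let $p_{ij}(t)$ be the probability that this element is $j$. It depends continuously on $y$, and $\sum_jp_{ij}(t)=1$. The \emph{excess demand} for position $j$ at time $t$ is
\[
z_j(t)=\sum_{i\in N}p_{ij}(t)-1 .
\]
The construction commutes with renaming the positions. So replacing $y$ by $\sigma y$ replaces $z_j(t)$ by $z_{j+1}(t+1)$. In other words, $y\mapsto z$ is an equivariant map into the space $Z$ of real arrays that satisfy $\sum_jz_j(t)=0$ and $z_{j+q}(t+q)=z_j(t)$, where $\Z_q$ acts by this shift.

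\medskip\noindent{\bf Step 2: Balancing the averaged demand.}
Let $w$ be the kernel of Lemma~\ref{lem:kernel}. The operator $z\mapsto w*z$, applied to each position separately, maps $Z$ to itself and commutes with the shift. Let $V$ be its image. We claim that $V$ is admissible and has dimension at most $2q$.

The space $Z$ has dimension $(n-1)q$. A basis of its complexification consists of the arrays
\[
\chi_{a,\xi}(j,t)=e^{2\pi\ii(aj/n+\xi t)},\qquad a\in\{1,\dots,n-1\},\quad\xi\in\R/\Z,\quad q(a/n+\xi)\in\Z .
\]
The operator multiplies $\chi_{a,\xi}$ by $\widehat w(\xi)$. Thus the complexification of $V$ is spanned by basis elements with $\|\xi\|<1/(2n)$. For each $a$ there are at most $q/n+1$ of these, so $\dim V\le q+n\le2q$. The shift multiplies $\chi_{a,\xi}$ by $e^{2\pi\ii(a/n+\xi)}$. For the elements in question this factor is not $1$, because $\|a/n\|\ge1/n>\|\xi\|$. This proves the claim.

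By Lemma~\ref{lem:steady}, there is a steady schedule $y$ with $w*z=0$. For this schedule, put
\[
x_{ij}=\sum_{t\in\Z}w(t)\,p_{ij}(t).
\]
Every row of this matrix sums to $1$, and column $j$ sums to $1+(w*z_j)(0)=1$. Hence there is a random bijection $\pi:N\to\Z_n$ with $\Pr[\pi(i)=j]=x_{ij}$. By property (b) of Definition~\ref{def:steady}, there is a partition $B\in\mathcal P$ with $\Delta_0(B)\le4K$. We set $A_i=B_{\pi(i)}$.

\medskip\noindent{\bf Step 3: Counting the flips.}
For $x_{ij}>0$, let $\tau_{ij}$ be the least value of $|t|$ with $p_{ij}(t)>0$. Then, for every agent $i$,
\begin{equation}\label{eq:tau}
\E\bigl[\tau_{i\pi(i)}^2\bigr]=\sum_{j:\,x_{ij}>0}x_{ij}\tau_{ij}^2\le\sum_j\sum_tw(t)\,p_{ij}(t)\,t^2=\sum_tw(t)\,t^2\le4n^2 .
\end{equation}
Fix an outcome of $\pi$, and let $a=\pi(i)$. There is a time $t$ with $|t|=\tau_{ia}$, and a partition $P$ drawn with positive probability at time $t$, such that $a\in\fav_i(P)$. By property (b), $\Delta_t(P)\le4K+1$. Combining this with property (a) and the choice of $B$, we get, for every position $j$,
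\begin{equation}\label{eq:close}
2\,|P_j\setminus B_j|=\|\one_{P_j}-\one_{B_j}\|_1\le10K+1+K\tau_{ia}/n .
\end{equation}

Consider any other agent, and let $a'$ be her position. We turn the bundle at $a$ into $P_a$ with $|P_a\setminus B_a|$ flips, each of which brings in an item of $P_a$ and gives away an item outside $P_a$. These flips take no item of $P_{a'}$ from the bundle at $a'$. So at most $|P_{a'}\setminus B_{a'}|$ further flips turn that bundle into $P_{a'}$, and they leave $P_a$ untouched. Since $v_i(P_a)\ge v_i(P_{a'})$, agent $i$ does not envy the other agent afterwards. By \eqref{eq:close},
\[
\varphi_i(\A)\le10K+1+K\tau_{i\pi(i)}/n .
\]
Now \eqref{eq:tau} and Minkowski's inequality give $\E[\varphi_i(\A)^2]^{1/2}\le12K+1=313$.
\end{proof}

The theorem has the following deterministic consequence. By Example~\ref{ex:linear}, its first bound is tight up to the constant.

\begin{corollary}\label{cor:flips}
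For all $n,k\ge2$ and arbitrary valuations, there is an allocation $\A$ with the following properties.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\sum_i\varphi_i(\A)\le313n$.
\item For every $r>0$, at most $(313/r)^2\,n$ agents have flip number at least $r$.
\item If replacing one item of a $k$-set changes its value by at most $1$ for every agent, then
\[
\sum_i\max_j\bigl(v_i(A_j)-v_i(A_i)\bigr)\le626n .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Some outcome of the lottery satisfies $\sum_i\varphi_i(\A)^2\le313^2n$. This gives (ii) directly, and (i) by the Cauchy--Schwarz inequality. Under the assumption of (iii), a flip changes the difference between the values of two bundles by at most $2$. So the envy of agent $i$ towards any agent is at most $2\varphi_i(\A)$.
\end{proof}

\section{Exact EF[1,1] with few extra copies}\label{sec:copies}

In the previous section the allocation was feasible, and the error was borne by the agents. We now move the error to the supply, so that every agent obtains the exact guarantee.

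\begin{theorem}\label{thm:copies}
For all $n,k\ge2$ and arbitrary valuations, there is an EF[1,1] profile of excess at most $210n$. For monotone valuations, this profile is EF1.
\end{theorem}

For the proof we must round a fractional bundle so that one subset of the result is good enough for its owner, while another subset is envied by nobody. Following \citet{CRDS}, we achieve this by evaluating fractional bundles through virtual valuations.

Adding a constant to a valuation changes no comparison, so we assume that all values are positive. For $x\in[0,1]^M$ and a $(k-1)$-set $F$, define
\[
\gap(F,x)=\max_{|F'|=k-1}x(F')-x(F),\qquad\alpha(F,x)=\min\bigl\{1,\;k\,(1-\gap(F,x))_+\bigr\}.
\]
Thus $\alpha(F,x)>0$ if and only if $\gap(F,x)<1$, and $\alpha(F,x)=1$ if and only if $\gap(F,x)\le1-1/k$. The \emph{virtual valuation} of agent $i$ is
\[
\tilde v_i(x)=\max_{|F|=k-1}\alpha(F,x)\,v_i(F).
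\]
It is a continuous and positive function of $x$.

\begin{lemma}\label{lem:virtual}
For every $x\in[0,1]^M$ and every agent $i$, there is a $k$-set $S$ with two $(k-1)$-subsets $F^+$ and $F^-$, possibly equal, such that $\gap(F^+,x)<1$ and
\[
v_i(F^+)\ge\tilde v_i(x),\qquad v_\ell(F^-)\le\tilde v_\ell(x)\quad\text{for all }\ell\in N .
\]
\end{lemma}

\begin{proof}
Let $F^+$ attain the maximum in the definition of $\tilde v_i(x)$. Then $\alpha(F^+,x)>0$, so $\gap(F^+,x)<1$. Also $v_i(F^+)\ge\tilde v_i(x)$, because $\alpha\le1$.

If $\gap(F^+,x)=0$, let $F^-=F^+$. Otherwise, take a $(k-1)$-set $F^*$ of gap zero, and pair the items of $F^+\setminus F^*$ with those of $F^*\setminus F^+$. There are fewer than $k$ pairs. So exchanging the items of some pair raises $x(F^+)$ by at least $\gap(F^+,x)/k$, and we let $F^-$ be the resulting set.

In both cases $\gap(F^-,x)\le1-1/k$. Hence $\alpha(F^-,x)=1$, and $\tilde v_\ell(x)\ge v_\ell(F^-)$ for all $\ell$. Finally, let $S$ be any $k$-set that contains $F^+\cup F^-$.
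\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
Choose $\varepsilon>0$ so that any two distinct values of the same agent differ by more than $\varepsilon$. This time, every agent compares all the inspected bundles $y_t(t)$ of a schedule with each other.

\medskip\noindent{\bf Step 1: Demands.}
For a schedule $y$, let $u_i=\max_t\tilde v_i(y_t(t))$. Define the $q$-periodic sequences
\[
c_i(t)=\bigl(\tilde v_i(y_t(t))-u_i+\varepsilon\bigr)_+\qquad\text{and}\qquad d_i(t)=\frac{q\,c_i(t)}{\sum_{s=0}^{q-1}c_i(s)} .
\]
The denominator is at least $\varepsilon$. Thus $d_i$ is nonnegative, has mean $1$, and depends continuously on $y$. Replacing $y$ by $\sigma y$ shifts it by one step.

\medskip\noindent{\bf Step 2: Balancing the demands.}
The space $W$ has a complex basis consisting of the sequences $e^{2\pi\ii\xi t}$ with $\xi\in\{1/q,\dots,(q-1)/q\}$. At most $q/n$ of these frequencies satisfy $\|\xi\|<1/(2n)$. By Lemma~\ref{lem:kernel}(i), the invariant subspace $w*W\subseteq W$ therefore has dimension at most $q/n$. Consider the map
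\[
\Phi(y)=\Bigl(\sum_{i\in N}(d_i-1),\;w*(d_1-1),\;\dots,\;w*(d_n-1)\Bigr)\in W\oplus(w*W)^n .
\]
It is continuous and equivariant, and its target is admissible of dimension at most $2q$. By Lemma~\ref{lem:steady}, there is a steady schedule $y$ with
\begin{equation}\label{eq:balanced}
\sum_{i\in N}d_i(t)=n\quad\text{for all }t,\qquad\sum_{t\in\Z}w(t)\,d_i(t)=1\quad\text{for all }i .
\end{equation}
Put $x_{ij}=\sum_{t\equiv j\ (\mathrm{mod}\ n)}w(t)\,d_i(t)$. This matrix is doubly stochastic, by \eqref{eq:balanced} and Lemma~\ref{lem:kernel}(ii). For $x_{ij}>0$, let $\tau_{ij}$ be the least value of $|t|$ with $t\equiv j\pmod n$ and $d_i(t)>0$. Then
\[
\sum_{i,j:\,x_{ij}>0}x_{ij}\tau_{ij}\le\sum_tw(t)\,|t|\sum_id_i(t)\le2n^2 .
\]
By the Birkhoff--von Neumann theorem, there are therefore a bijection $\pi:N\to\Z_n$ and times $t_i\equiv\pi(i)\pmod n$ such that
\begin{equation}\label{eq:times}
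d_i(t_i)>0\quad\text{for all }i,\qquad\sum_i|t_i|\le2n^2 .
\end{equation}
Apply Lemma~\ref{lem:virtual} to agent $i$ and the vector $x^i=y_{\pi(i)}(t_i)$, and call the resulting sets $S_i$, $F_i^+$ and $F_i^-$. We show that $(S_1,\dots,S_n)$ is the required profile.

\medskip\noindent{\bf Step 3: Fairness.}
Each $x^j$ is an inspected bundle, so $\tilde v_i(x^j)\le u_i$. Since $d_i(t_i)>0$, we obtain for all agents $i,j$ that
\[
v_i(F_i^+)\ge\tilde v_i(x^i)>u_i-\varepsilon\ge\tilde v_i(x^j)-\varepsilon\ge v_i(F_j^-)-\varepsilon .
\]
By the choice of $\varepsilon$, this implies $v_i(F_i^+)\ge v_i(F_j^-)$. These two sets arise from $S_i$ and $S_j$ by removing one item from each. So the profile is EF[1,1].

\medskip\noindent{\bf Step 4: The excess.}
The positions $\pi(i)$ are distinct, and the shares of an item at time $0$ add up to $1$. So an item $g$ that lies in $r\ge1$ of the sets satisfies $\sum_{i:\,g\in S_i}\bigl(1-y_{\pi(i)}(g,0)\bigr)\ge r-1$. Hence the excess is at most
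\begin{equation}\label{eq:excess}
\sum_i\sum_{g\in S_i}\bigl(1-y_{\pi(i)}(g,0)\bigr)\le\sum_i\Bigl(k-x^i(S_i)+\|x^i-y_{\pi(i)}(0)\|_1\Bigr).
\end{equation}
By property (b) of Definition~\ref{def:steady}, some $k$-set $P$ has $x^i(P)\ge k-4K$. Thus some $(k-1)$-set $F$ has $x^i(F)\ge k-4K-1$. As $\gap(F_i^+,x^i)<1$, it follows that $x^i(S_i)\ge k-4K-2$. By property (a) and \eqref{eq:times}, the right-hand side of \eqref{eq:excess} is at most
\[
n(4K+2)+\sum_iK\bigl(|t_i|/n+2\bigr)\le(8K+2)\,n=210n.\qedhere
\]
\end{proof}

\section{Conclusions}

Flips remain a useful measure of envy for non-additive valuations, provided that they may involve third parties. For any number of agents and any bundle size, a constant number of them per agent suffices on average. Alternatively, a constant number of extra copies per agent buys exact EF[1,1] for everyone. In both senses, whatever is lost when $n$ is not a prime power amounts to $O(n)$ items in total, however large the bundles are.

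The main question left open is whether the \emph{largest} flip number can be bounded by an absolute constant. In our proof, a few agents are matched through a distant time step, and the items that they would need may all lie in the same few bundles. It also remains open whether the excess in Theorem~\ref{thm:copies} can be made $o(n)$, or zero, as \citet{CRDS} ask. Finally, our schedules come from a topological argument, and it would be interesting to know for which classes of valuations similar guarantees can be computed efficiently.

\begin{thebibliography}{99}
\small

\bibitem[Avvakumov and Karasev(2021)]{AK}
S. Avvakumov and R. Karasev. Envy-free division using mapping degree. \emph{Mathematika}, 67(1):36--53, 2021.

\bibitem[Blagojevi\'c et al.(2014)]{BFZ}
P. V. M. Blagojevi\'c, F. Frick, and G. M. Ziegler. Tverberg plus constraints. \emph{Bulletin of the London Mathematical Society}, 46(5):953--967, 2014.

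\bibitem[Bogomolnaia et al.(2024)]{BBV}
A. Bogomolnaia, A. Baklanov, and E. Victorova. Teams formation: Efficiency and approximate fairness. Working paper, SSRN, 2024.

\bibitem[Budish(2011)]{Bud}
E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[Cookson et al.(2026)]{CRDS}
B. Cookson, J. de Raaij, M. Dupr\'e la Tour, and N. Shah. Balanced fair division. arXiv:2612.29275, 2026.

\bibitem[Dold(1983)]{Dold}
A. Dold. Simple proofs of some Borsuk--Ulam results. \emph{Contemporary Mathematics}, 19:65--69, 1983.

\bibitem[Dupr\'e la Tour and Fujii(2025)]{DF}
M. Dupr\'e la Tour and K. Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802, 2025.

\bibitem[Echenique et al.(2025)]{EGL}
F. Echenique, S. Goel, and S. Lee. Swap bounded envy. arXiv:2508.09290, 2025.

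\bibitem[Gale(1984)]{Gale}
D. Gale. Equilibrium in a discrete exchange economy with money. \emph{International Journal of Game Theory}, 13(1):61--64, 1984.

\bibitem[Hollender et al.(2025)]{HMMS}
A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252, 2025.

\bibitem[Joji\'c et al.(2021)]{JPZ}
D. Joji\'c, G. Panina, and R. \v{Z}ivaljevi\'c. Splitting necklaces, with constraints. \emph{SIAM Journal on Discrete Mathematics}, 35(2):1268--1286, 2021.

\bibitem[Kyropoulou et al.(2020)]{KSV}
M. Kyropoulou, W. Suksompong, and A. A. Voudouris. Almost envy-freeness in group resource allocation. \emph{Theoretical Computer Science}, 841:110--123, 2020.

\bibitem[Lipton et al.(2004)]{LMMS}
R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. In \emph{Proceedings of EC}, pages 125--131, 2004.

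\bibitem[Mancho et al.(2025)]{MMP}
A. Mancho, E. Markakis, and N. Protopapas. Fairness under equal-sized bundles: Impossibility results and approximation guarantees. arXiv:2507.20899, 2025.

\bibitem[Matou\v{s}ek(2003)]{Mat}
J. Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem[Nguyen and Vohra(2018)]{NV}
T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108(11):3154--3169, 2018.

\bibitem[\"Ozaydin(1987)]{Oz}
M. \"Ozaydin. Equivariant maps for the symmetric group. Preprint, University of Wisconsin--Madison, 1987.

\bibitem[Shi and Tsukamoto(2021)]{ST}
R. Shi and M. Tsukamoto. Divergent coindex sequence for dynamical systems. arXiv:2103.11654, 2021.

\bibitem[Shoshan et al.(2023)]{SHS}
H. Shoshan, N. Hazon, and E. Segal-Halevi. Efficient nearly-fair division with capacity constraints. In \emph{Proceedings of AAMAS}, 2023.

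\bibitem[Tsukamoto et al.(2022)]{TTY}
M. Tsukamoto, M. Tsutaya, and M. Yoshinaga. $G$-index, topological dynamics and the marker property. \emph{Israel Journal of Mathematics}, 251:737--764, 2022.

\end{thebibliography}

\appendix

\section{Missing proofs from Section~\ref{sec:prel}}\label{app:bilateral}

\subsection{Proof of Theorem~\ref{thm:bilateral}}

\begin{proof}
Write $k=2c+1$. As in \citet{CRDS}, let the common valuation $v$ give the $k$-sets independent values that are uniform in $(0,1)$. The values of other sets are irrelevant.

Fix an allocation $\A$ and condition on the values of its $n$ bundles, which are almost surely distinct. Call a pair of agents $\{i,j\}$ with $v(A_i)<v(A_j)$ \emph{frozen} if
\[
v(S)<v\bigl((A_i\cup A_j)\setminus S\bigr)
\]
for every $k$-set $S\subseteq A_i\cup A_j$ with $c+1\le|S\cap A_i|\le k-1$. Every set in these comparisons meets both $A_i$ and $A_j$, meets no other bundle, and appears in only one comparison. Hence the pairs are frozen independently, each with the same probability $p>0$, which depends only on $k$.

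Let $h=\lceil n/2\rceil$. A given set of $h$ agents contains no frozen pair with probability at most $\exp\bigl(-p\binom h2\bigr)$. There are at most $n^{kn}$ allocations and at most $2^n$ sets of agents, and
\[
n^{kn}\,2^n\exp\Bigl(-p\binom h2\Bigr)<1
\]
for all sufficiently large $n$. So there is a valuation under which, in every allocation, every set of $h$ agents contains a frozen pair.

After at most $c$ flips between $i$ and $j$, agent $i$ still holds at least $c+1$ items of $A_i$. If the pair is frozen and $v(A_i)<v(A_j)$, she therefore still envies $j$. Thus the agents with bilateral flip number at most $c$ contain no frozen pair. There are at most $h-1<n/2$ of them, and all the others have bilateral flip number at least $c+1>k/2$.
\end{proof}

\end{document}
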